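# The Exact Rényi Privacy of the Shuffle Gaussian Mechanism in Every Dimension and at Every Real Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users adds $\mathcal N(0,\sigma^2I_d)$ noise to a vector in the Euclidean unit ball, and the reports are shuffled. We prove that the optimal Rényi differential privacy (RDP) parameter, over all adjacent databases, is

$$
\epsilon(\lambda)=\frac1{\lambda-1}\log\mathbb E\Big(\frac1n\sum_{i=1}^n e^{2Z_i/\sigma-2/\sigma^2}\Big)^{\lambda},\qquad Z_i\ \text{i.i.d. }\mathcal N(0,1).
$$

The identity has no error term. It holds for every dimension $d$ and every real $\lambda>1$ once $n$ exceeds a fixed polynomial in $\sigma$ and $e^{1/\sigma^2}$. It also holds for every $n\ge2$ once $\lambda$ exceeds the same polynomial. In both ranges the worst pair of databases is unique up to symmetry.

## 1 Introduction

In the shuffle model of differential privacy [3, 4], users randomize their own data and an intermediary hides who sent which report. Gaussian noise is a natural randomizer when the data are clipped gradients. Since learning takes many rounds, one wants the RDP [11] of a single round, for vectors of high dimension.

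Liew and Takahashi [9, Theorem 1] computed the Rényi divergence, at integer orders, of the shuffled output of $(1,0,\dots,0)$ from that of $(0,\dots,0)$. They took this scalar pair to be fully general. However, a rotation does not make the other users' data equal, or even collinear. Their computation therefore gives a lower bound on the RDP, and it was later restated as one [10]. A privacy guarantee requires an upper bound over all databases.

We prove the matching upper bound. Put

$$
\Delta=2/\sigma,\qquad W_i=e^{\Delta Z_i-\Delta^2/2},\qquad \bar W=\frac1n\sum_iW_i,\qquad K=2+\sigma+e^{\Delta^2}.
$$

Our main result is that, for an absolute constant $C_0$,

$$
\epsilon(\lambda)=\frac1{\lambda-1}\log\mathbb E\bar W^\lambda\qquad\text{whenever }\max(n,\lambda)\ge K^{C_0}.\tag{1}
$$

Thus, for each $\sigma$, only a bounded set of pairs $(n,\lambda)$ remains open, and this set does not depend on $d$. The proof uses the geometry of the ball in an essential way: (1) fails on another domain with the same sensitivity.

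**Related work.** The blanket [2] and clone [5] methods give general upper bounds for shuffling. Girgis et al. [7] bound the RDP for purely locally private randomizers, a class that excludes Gaussian noise. Han and Niles-Weed [8] derive a guarantee for shuffled Gaussians from their bounds on permutation mixtures.

The closest recent results are asymptotic. Takagi and Liew [15] enclose the privacy profile between two curves governed by "shuffle indices", and they apply these to vector mean estimation in [16]. For Gaussian noise the two indices differ. Shvets [14] finds the leading constant for binary inputs and finite output alphabets, and notes that this does not identify the worst database at finite $n$. The divergence in (1) also arises in random allocation [6], which is a different mechanism.

We borrow several techniques. Swapping the changed user with a random user goes back to Erlingsson et al. [4]. Approximating the shuffled likelihood ratio by a linear statistic appears in [14]. The transport argument for lower tails of convex functions is standard (see [13]), as is Gaussian interpolation [1].

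**Paper organization.** Section 2 fixes the model and notation. Section 3 deduces (1) from four propositions, and Section 4 treats composition and other domains. Appendix A proves the propositions in full.

## 2 Preliminaries

**Problem formulation.** A database consists of $n\ge2$ points of the unit ball of $\mathbb R^d$. Two databases are adjacent if they differ in one entry. The mechanism $\mathcal M$ adds independent $\mathcal N(0,\sigma^2I_d)$ noise to the entries and releases them in uniformly random order.

**Definition 1 (Optimal RDP [11]).** For $\lambda>1$, let $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\int P^\lambda Q^{1-\lambda}$. Then $\epsilon(\lambda)$ is the supremum of $D_\lambda(\mathcal M(A)\|\mathcal M(B))$ over ordered adjacent pairs $(A,B)$.

**Lemma 1 (Moments of sums [12]).** For independent centered $X_i$ and $p\ge2$, we have $\|\sum_i X_i\|_p^2\le(p-1)\sum_i\|X_i\|_p^2$.

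**Lemma 2 (Gaussian transport [17]).** For any probability measure $\nu$ on $\mathbb R^m$, there is a coupling of $\mathbf Z\sim\mathcal N(0,I)$ and $\mathbf Z'\sim\nu$ with $\mathbb E|\mathbf Z'-\mathbf Z|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$.

Write $\varphi_z$ for the density of $\mathcal N(z,I)$. Completing the square gives

$$
\int\varphi_z^p\varphi_x^{1-p}=e^{p(p-1)|z-x|^2/2},\qquad\int\frac{\varphi_z\varphi_{z'}}{\varphi_x}=e^{(z-x)\cdot(z'-x)}.\tag{2}
$$

**Conventions.** Set

$$
q=e^{\Delta^2},\qquad\chi=q-1,\qquad\Lambda=\frac{\log n}{\Delta^2},\qquad m_p=n\,\mathbb E(W_1/n)^p=n^{1-p}q^{p(p-1)/2}.
$$

The notation $O(\cdot)$ hides absolute constants only. The letters $C,c$ denote positive quantities, varying between occurrences, that depend only on $\sigma$ and satisfy $C,1/c\le K^{O(1)}$. For example, $\Delta^{\pm1}$, $\chi^{\pm1}$ and $q$ are all at most $C$.

We call $n$ *large* if $n\ge K^{C_1}$, where the absolute constant $C_1$ is chosen last. For large $n$ we have $\Lambda\ge C_1$. Each of the finitely many expressions $C(\log n)^{O(1)}$ below is then smaller than any prescribed positive power of $n$. In particular, this applies to $\Lambda$.

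## 3 The exact RDP of shuffle Gaussian

**Theorem 1 (Exact shuffle Gaussian RDP).** There is an absolute constant $C_0$ with the following property. Let $d\ge1$, $n\ge2$, $\sigma>0$ and real $\lambda>1$ satisfy $\max(n,\lambda)\ge K^{C_0}$. Then

$$
\epsilon(\lambda)=\frac1{\lambda-1}\log\mathbb E\bar W^\lambda .
$$

Up to the order of the users, the maximizing pairs are exactly $A=(e,-e,\dots,-e)$ and $B=(-e,\dots,-e)$ with $|e|=1$.

### 3.1 A normal form

Divide the data by $\sigma$. The noise is now standard and the ball has diameter $\Delta$. Write $A=(a,x_2,\dots,x_n)$ and $B=(x_1,x_2,\dots,x_n)$, with output densities $\mu_A$ and $\mu_B$. Unless indicated otherwise, expectations of functions of the output are taken under $\mu_B$. Put

$$
L=\mu_A/\mu_B,\qquad J=\mathbb EL^\lambda,\qquad J^*=\mathbb E\bar W^\lambda .
$$

Give each of the $n+1$ points its own new coordinate, chosen to bring that point onto the sphere. This cannot decrease $J$, because deleting the new coordinates is post-processing. Moreover, $J$ is a continuous function of the Gram matrix of the points. It therefore attains a maximum over spherical configurations of all dimensions.

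Translate a spherical configuration so that the antipode of $a$ is the origin. Then

$$
|a|=\Delta,\qquad\eta_i:=|x_i|^2=a\cdot x_i\in[0,\Delta^2],\tag{3}
$$

and all pairwise distances are at most $\Delta$. We assume (3) from now on. Write $\varphi_i=\varphi_{x_i}$ for $i\ge1$, and set

$$
\bar\eta=\frac1n\sum_i\eta_i,\qquad\eta=\max_i\eta_i .
$$

If $\eta=0$, then $L$ has the law of $\bar W$, so $J=J^*$. **It suffices to show that every maximizer has $\eta=0$.** This also gives uniqueness, since $\eta=0$ forces all the added coordinates to vanish.

Let $Q_i$ be the output density of $B$ with user $i$ removed. For every position $j$,

$$
\mu_B(y)=\frac1n\sum_i\varphi_i(y_j)Q_i(y_{-j}).\tag{4}
$$

Define

$$
r=\frac{\varphi_a}{\varphi_1},\qquad\beta_j=\frac{\varphi_1(y_j)Q_1(y_{-j})}{n\mu_B(y)},\qquad T_j=\beta_j\,r(y_j).
$$

Then $\sum_j\beta_j=1$ and $L=\sum_jT_j$.

Let $r_{(k)}$ be the $k$-th largest of the values $r(y_j)$. Under any $\varphi_i$, the variable $\log r$ is Gaussian with mean at most $\Delta^2/2$ and variance at most $\Delta^2$. Summing over sets of $k$ users gives

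$$
\mathbb E\,r_{(k)}^{tk}\le n^kq^{kt(t+1)/2}\qquad(t>0).\tag{5}
$$

Finally, we split $J$ into a central part and a tail. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $f_{\rm c}$ and $f_{\rm t}$ vanish at $1$ together with their first derivatives, and satisfy

$$
f_{\rm c}''(t)=t^{\lambda-2}\vartheta(\lambda(t-1)),\qquad f_{\rm t}''(t)=t^{\lambda-2}-f_{\rm c}''(t).
$$

Since $\mathbb EL=1$,

$$
J=1+\lambda(\lambda-1)\big(\mathbb Ef_{\rm c}(L)+\mathbb Ef_{\rm t}(L)\big).\tag{6}
$$

### 3.2 Four estimates and the proof of the theorem

**Proposition 1 (Single terms).** Suppose that $p\ge2n+1$, or that $n$ is large and $p\ge51$. Then

$$
\sum_j\mathbb ET_j^p\le m_p\,e^{-(p-1)^2\bar\eta/4}.
$$

**Proposition 2 (Central part).** If $n$ is large and $1<\lambda\le100\Lambda$, then

$$
\mathbb Ef_{\rm c}(L)\le\mathbb Ef_{\rm c}(\bar W)-c\,\bar\eta\,n^{-2}.
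$$

**Proposition 3 (Tail).** Let $n$ be large. If $1<\lambda\le1.9\Lambda$, then $\mathbb Ef_{\rm t}(L)\le2n^{-10}$. If $1.9\Lambda\le\lambda\le100\Lambda$, then

$$
\lambda(\lambda-1)\big(\mathbb Ef_{\rm t}(L)-\mathbb Ef_{\rm t}(\bar W)\big)\le m_\lambda\big(e^{-\bar\eta}-1+2n^{-1.2}\big)+2n^{-10}.
$$

These three estimates force every $x_i$ in a maximizer to be near the origin. The fourth turns this approximate statement into an exact one.

**Proposition 4 (Rigidity).** There is $c_1\ge K^{-O(1)}$, independent of $C_1$, such that for all $n\ge2$ and $\lambda>1$, no maximizer satisfies $0<\eta\le c_1(\lambda+\log n)^{-2}$.

*Proof of Theorem 1.* Take $C_0=C_1+10$ and consider a maximizer, so that $J\ge J^*$. By Proposition 4, it is enough to show that $\eta\le c_1(\lambda+\log n)^{-2}$.

*Case 1: $n$ is large and $\lambda\le100\Lambda$.* Suppose that $\bar\eta>4n^{-1.2}$. Then $e^{-\bar\eta}-1+2n^{-1.2}<0$ and $c\bar\eta n^{-2}>2n^{-10}$. Since $f_{\rm t}\ge0$, Propositions 2 and 3 and (6) give $J<J^*$, a contradiction. Hence $\eta\le n\bar\eta\le4n^{-0.2}$. This suffices, because $\lambda+\log n\le C\log n$.

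*Case 2: all remaining parameters.* Either $n$ is large and $\lambda>100\Lambda$, or $n<K^{C_1}$ and $\lambda\ge K^{C_0}$. In both situations Proposition 1 applies with $p=\lambda$, and

$$
t:=\lambda\Delta^2\ge100\max(\log n,\ C_1\log K).
$$

In particular, $\lambda\ge100$ and $n\le q^{\lambda/100}$.

Separating the position with the largest $r(y_j)$ gives $L\le\max_jT_j+r_{(2)}$. By (5),

$$
\|r_{(2)}\|_\lambda/m_\lambda^{1/\lambda}\le n^{1+1/\lambda}q^{1-\lambda/4}\le e^{-t/5}.
$$

Also $J\ge J^*\ge m_\lambda$. Minkowski's inequality and Proposition 1 therefore yield

$$
1\le e^{-(\lambda-1)^2\bar\eta/(4\lambda)}+e^{-t/5}\le e^{-2\bar\eta}+e^{-t/5}.
$$

Thus $\bar\eta\le e^{-t/5}$ and $\eta\le ne^{-t/5}\le e^{-t/6}$. It follows that $(\lambda+\log n)^2\eta\le Ct^2e^{-t/6}\le c_1$, once $C_1$ is large enough. ∎

**Corollary 1 (Integer orders).** Under the hypotheses of Theorem 1, for integer $\lambda$,

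$$
\epsilon(\lambda)=\frac1{\lambda-1}\log\Bigg(\frac{e^{-2\lambda/\sigma^2}}{n^\lambda}\sum_{\substack{k_1+\dots+k_n=\lambda\\k_i\ge0}}\binom{\lambda}{k_1,\dots,k_n}e^{2\sum_ik_i^2/\sigma^2}\Bigg).
$$

*Proof.* Expand $\bar W^\lambda$ as in [9], and use $\mathbb EW_1^k=q^{k(k-1)/2}$. ∎

This is the expression of [9] with $\sigma$ replaced by $\sigma/2$, because the unit ball has diameter two. For a ball of diameter one, their expression is exact as written in the corresponding range.

## 4 Extensions of the exact formula

### 4.1 Composition

**Corollary 2.** Under the hypotheses of Theorem 1, run $k$ rounds of $\mathcal M$. In each round, let every user's vector depend on her own record and on the earlier outputs. The worst-case RDP of such protocols is exactly $k\epsilon(\lambda)$.

*Proof.* Adaptive composition [11] gives the upper bound. Using a maximizing pair in every round attains it, since Rényi divergence is additive over products. ∎

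### 4.2 Other data domains

Theorem 1 also gives the exact RDP on every subset of the unit ball that contains two antipodal unit vectors. Examples are the sphere, the $\ell_1$ ball and the cube $[-d^{-1/2},d^{-1/2}]^d$. Diameter two alone is not enough.

**Theorem 2 (Sensitivity does not determine the RDP).** Suppose the data range over the vertices of an equilateral triangle of side two. For every $\sigma$ and all sufficiently large $n$, the RDP at order two exceeds $\log\mathbb E\bar W^2=\log(1+\chi/n)$.

*Proof.* Let $a,b,z$ be the scaled vertices, and take $A=(a,z,\dots,z)$ and $B=(b,z,\dots,z)$. For independent $Y_j\sim\varphi_z$, put $S_x=\frac1n\sum_j(\varphi_x/\varphi_z)(Y_j)$. Then $J-1=\mathbb E[(S_a-S_b)^2/S_b]$. The central limit theorem, the law of large numbers, Fatou's lemma and (2) give

$$
\liminf_{n\to\infty}n(J-1)\ge2q-2\sqrt q=\chi+(\sqrt q-1)^2>\chi.\qquad∎
$$

## 5 Conclusion

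For each noise level, the RDP of the shuffle Gaussian mechanism on a ball is now known exactly, in all dimensions, outside a bounded set of pairs $(n,\lambda)$. We expect (1) to hold inside that set too, but have not proved it. Our exponent $C_0$ is very large and has not been optimized. In particular, the theorem does not certify the numerical values reported in [9].

# Supplementary Material

## A Additional Proofs

Throughout, $Y_i\sim\varphi_i$ are the independent reports before shuffling, and $u=(1/n,\dots,1/n)$. For fixed parameters, every function that we differentiate under a Gaussian expectation grows at most exponentially, as do its derivatives. This justifies the differentiations and integrations by parts.

### A.1 Proof of Proposition 1

Put $s=p-1$, $g_i=(\varphi_1/\varphi_i)(Y_i)$ and $v_i=|x_i-x_1|^2$. The $g_i$ are independent and lognormal, with mean one and log-variance $v_i$. In particular, $g_1=1$.

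Under $Q_1$, the ratio $G_i=Q_i/Q_1$ is the conditional expectation of $g_i$ given the multiset $\{Y_2,\dots,Y_n\}$. By (4), for any event $\mathcal E$ determined by $y_{-1}$,

$$
n\,\mathbb E[T_1^p;\mathcal E]=\mathbb E_{Q_1}\Big[\mathbf 1_{\mathcal E}\int\varphi_a^p\Big(\sum_iG_i\varphi_i\Big)^{-s}\Big].\tag{7}
$$

Take $\mathcal E$ to be the whole space, and replace $G_i$ by $g_i$ using Jensen's inequality. Since $\varphi_a^p\varphi_0^{-s}=q^{ps/2}\varphi_{pa}$, equation (3) gives $\sum_j\mathbb ET_j^p\le m_pR$, where

$$
R=\mathbb Ee^{-s\Phi},\qquad\Phi=\log\frac1n\sum_ie^{\ell_i},\qquad\ell_i=\log g_i+x_i\cdot Z+(s+\tfrac12)\eta_i .
$$

Here $Z$ is an independent standard Gaussian vector. The $\ell_i$ are affine functions of a single standard Gaussian vector $\mathbf Z$, made of $Z$ and the variables generating the $g_i$.

Let $\nu$ have Gaussian density $e^{-s\Phi}/R$. Then $\log R=-s\mathbb E_\nu\Phi-\mathrm{KL}(\nu\|\mathcal N(0,I))$. Couple $\mathbf Z'\sim\nu$ with $\mathbf Z$ as in Lemma 2. For any probability vector $w=w(\mathbf Z)$, concavity of the logarithm gives

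$$
\Phi(\mathbf Z')\ge\sum_iw_i\big(\ell_i(\mathbf Z)-\log nw_i\big)+\Big\langle\sum_iw_i\nabla\ell_i,\ \mathbf Z'-\mathbf Z\Big\rangle .
$$

Completing the square, we obtain

$$
\log R\le-s\,\mathbb E\sum_iw_i(\ell_i-\log nw_i)+\frac{s^2}2\,\mathbb E\Big[\Big|\sum_iw_ix_i\Big|^2+\sum_iw_i^2v_i\Big].\tag{8}
$$

*The case $s\ge2n$.* Take $w=u$, and let $\bar x=\frac1n\sum_i x_i$. We have

$$
\sum_iv_i\le\sum_{i<k}|x_i-x_k|^2=n^2(\bar\eta-|\bar x|^2).
$$

So (8) is at most $(-s^2+sn/2+s^2/2)\bar\eta\le-s^2\bar\eta/4$.

*The case of large $n$ and $s\ge50$.* Here $o(1)$ denotes a quantity bounded by $C/\sqrt n$. Set

$$
\bar g=\frac1n\sum_ig_i,\qquad\Gamma=\bar g+\frac{e^{2\eta_1}-1}n,\qquad w_1=\frac{e^{2\eta_1}}{n\Gamma},\qquad w_i=\frac{g_i}{n\Gamma}\quad(i\ge2).
$$

By Lemma 1 and Jensen's inequality, $1/\bar g-1$ and $1/\Gamma-1$ are $o(1)$ in $L^4$. Hence $\mathbb Ew_1=(1+o(1))e^{2\eta_1}/n$ and $\mathbb Ew_1^2\le C/n^2$. For $i\ge2$ we likewise have $\mathbb Ew_i=(1+o(1))/n$ and $\mathbb Ew_i^2=(1+o(1))e^{v_i}/n^2$.

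Define

$$
\tilde\eta=\frac1n\Big(e^{2\eta_1}\eta_1+\sum_{i\ge2}\eta_i\Big)\ge\bar\eta,\qquad b=\frac1{n^2}\sum_iv_ie^{v_i}.
$$

From $v_i\le\frac54\eta_1+5\eta_i$ we get $v_ie^{v_i}\le\frac54\eta_1e^{2\eta_1}+C\eta_i$. Thus $b\le\frac5{4n}\eta_1e^{2\eta_1}+o(1)\tilde\eta$. Also

$$
\Big|\sum_iw_ix_i\Big|^2\le\frac54\sum_{i\ge2}w_i\eta_i+5w_1^2\eta_1 .
$$

The second expectation in (8) is therefore at most $(\frac54+o(1))\tilde\eta$.

Since $w$ is independent of $Z$, the first expectation in (8) equals

$$
\mathbb E\log\Gamma-2\eta_1\mathbb Ew_1+(s+\tfrac12)\sum_i\eta_i\mathbb Ew_i .
$$

Using $\Gamma\ge\bar g$ and $-\log t\le-(t-1)+(t-1)^2/t$, we find

$$
-\mathbb E\log\Gamma\le\mathbb E(\bar g-1)^2+\|\bar g-1\|_4^2\,\|1/\bar g-1\|_2\le b+Cb/\sqrt n\le2b .
$$

Altogether, $\log R\le-(\frac38s^2-4s-o(1)s^2)\tilde\eta\le-s^2\bar\eta/4$. ∎

### A.2 A swapping lemma

For a function $h$, define

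$$
[h]_p=\sup_{|x|\le\Delta}\|h/\varphi_x\|_{L^p(\varphi_x)}.
$$

For $|z|\le2\Delta$, equation (2) gives $[\varphi_z]_p\le q^{5p}$. In the same range, the first two derivatives of $z\mapsto\varphi_z$ along a unit direction have $[\cdot]_4\le C$. Indeed, they equal $\varphi_z$ times a fixed polynomial in one coordinate of $y-z$, so the dimension does not enter.

The density $\mu_B$ is the symmetrization of $\varphi_1\otimes\dots\otimes\varphi_n$. Replace the factor $\varphi_i$ by $h$, symmetrize, and divide by $\mu_B$. Call the result $U_i(h)$. Equivalently, $U_i(h)$ is the conditional expectation of $(h/\varphi_i)(Y_i)$ given the multiset of reports. In particular, $L-1=U_1(\varphi_a-\varphi_1)$.

Put $\zeta=\eta_1+\bar\eta$.

**Lemma 3.** Let $n\ge6$, and let $h,k_1,\dots,k_n$ have integral zero.

(a) For $p\ge2$, we have $\|U_1(h)\|_p\le O(\sqrt{p/n})\,q^p[h]_p$. Moreover,

$$
\|U_1(h)\|_2^2\le\frac1{(n-1)^2}\sum_{i\ge2}e^{|x_i-x_1|^2}\int\frac{h^2}{\varphi_i}.
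$$

(b) If $[k_i]_4\le C$ for all $i$, and $\bar k=\frac1n\sum_ik_i$, then

$$
\Big\|U_1(\bar k)-\frac1n\sum_iU_i(k_i)\Big\|_4\le\frac{C\sqrt\zeta}n .
$$

*Proof.* For nonempty $I\subseteq\{2,\dots,n\}$, let

$$
V=\frac1{|I|}\sum_{k\in I}\frac{\varphi_k}{\varphi_1}(Y_1)\,\frac h{\varphi_k}(Y_k).
$$

Multiplying the product density by the $k$-th summand puts $\varphi_k$ in slot $1$ and $h$ in slot $k$. Symmetrization ignores this swap, so $U_1(h)$ is the conditional expectation of $V$ given the multiset. Given $Y_1$, the summands are independent and centered. With $I=\{2,\dots,n\}$, part (a) follows from Lemma 1 and (2).

For (b), define $U_{1i}(h,h')$ by replacing both $\varphi_1$ and $\varphi_i$. If $h'$ also has integral zero, this is the conditional expectation of a product $VV'$. Here $V'$ is built from user $i$ and $h'$ as $V$ is from user $1$ and $h$, and the two use disjoint halves of the remaining users. They are independent, so

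$$
\|U_{1i}(h,h')\|_4\le C[h]_4[h']_4/n .
$$

Now average over $i$ the identity $U_1(k_i)-U_i(k_i)=U_{1i}(k_i,\varphi_i-\varphi_1)$, and use $[\varphi_i-\varphi_1]_4\le C|x_i-x_1|$. ∎

### A.3 Proof of Proposition 2

Call a smooth $f$ on $(0,\infty)$ *admissible* if $f(1)=f'(1)=0$, $f''(1)=1$, and

$$
|f^{(k)}(t)|\le O(\lambda^{k-2})(1+t^{-5})\qquad(2\le k\le5).
$$

On the support of $f_{\rm c}''$ we have $t\le3$ and $t^{\lambda-1}\le e^2$. Hence $|f_{\rm c}^{(k)}(t)|\le O(\lambda^{k-2})t^{1-k}$. It follows that both $f_{\rm c}$ and $\hat f(t)=tf_{\rm c}(1/t)$ are admissible.

Every random argument $X$ of $f$ below satisfies $\|X-1\|_p\le C/\sqrt n$ and $\|1/X\|_p\le C$ for each absolute constant $p$. This follows from Lemmas 1 and 3(a) and Jensen's inequality. These bounds pass to intermediate points, and Hölder's inequality then controls all Taylor remainders.

**Lemma 4.** Let $n$ be large, $\lambda\le100\Lambda$ and $\zeta\le n^{-1/5}$. Every admissible $f$ satisfies $\mathbb Ef(L)\le\mathbb Ef(\bar W)-c\zeta/n$.

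*Proof.* Put

$$
\Sigma=\sum_ie^{\eta_i},\qquad w_i=\frac{e^{\eta_i}}\Sigma,\qquad\theta=\frac{q-e^{\eta_1}}\Sigma,\qquad X=\frac1\Sigma\sum_j\frac{\varphi_a}{\varphi_0}(y_j).
$$

Then $|w_i-1/n|\le C(\eta_i+\bar\eta)/n$ and $|\theta-\chi/n|\le C\zeta/n$. Write $\mathbb Ef(L)=V+\mathrm{Rem}$, where $V=\mathbb E[f(X)+f'(X)(L-X)]$ is the tangent approximation at $X$.

*The tangent term.* By (3), $X$ has the law of $X_w=\sum_iw_iW_i$ under $\mu_B$, and that of $X_w+\theta W_1$ under $\mu_A$. Therefore

$$
V=V(w,\theta):=\mathbb E\big[f'(X_w+\theta W_1)+f(X_w)-X_wf'(X_w)\big].
$$

When $\eta=0$ we have $X=L$, so $V(u,\chi/n)=\mathbb Ef(\bar W)$.

Differentiate along the segment from $(u,\chi/n)$ to $(w,\theta)$. The coefficient of $\dot\theta$ is

$$
\mathbb E[W_1f''(X_w+\theta W_1)]=1+O(C\lambda/\sqrt n).
$$

Since $\sum_i\dot w_i=0$, the coefficient of $\dot w_i$ can be taken to be $\mathbb E[(W_i-1)\Psi]$, where $\Psi=f''(X_w+\theta W_1)-X_wf''(X_w)$. Up to an $L^2$ error of $C\lambda^2n^{-3/2}$,

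$$
\Psi=-(X_w-1)+f'''(1)\big(\theta W_1-(X_w-1)^2\big).
$$

By independence,

$$
\mathbb E[(W_i-1)\Psi]=-\chi w_i+O(C\lambda/n)\mathbf 1_{i=1}+O(C\lambda^2n^{-3/2}).
$$

Integrating along the segment gives

$$
V-\mathbb Ef(\bar W)=\theta-\frac\chi n-\frac\chi2\Big(|w|^2-\frac1n\Big)+O(C\lambda^2\zeta n^{-3/2}).
$$

Now $|w|^2\ge1/n$ and $n\theta\le(\chi-\eta_1)/(1+\bar\eta)$. Hence

$$
n\big(V-\mathbb Ef(\bar W)\big)\le-(\eta_1+\chi\bar\eta)+C\zeta(\zeta+\lambda^2/\sqrt n).\tag{9}
$$

*The remainder.* By (3), $(\varphi_a/\varphi_0)\varphi_i=e^{\eta_i}\varphi_{a+x_i}$. So

$$
X-1=\frac1n\sum_iU_i(k_i),\qquad k_i=nw_i(\varphi_{a+x_i}-\varphi_i).
$$

By Lemma 3(b), $L-X$ equals $U_1(\varphi_a-\varphi_1-\bar k)$ up to an $L^4$ error of $C\sqrt\zeta/n$.

Let $x_i^\perp=x_i-\eta_ia/\Delta^2$, which is orthogonal to $a$, and let $\bar x^\perp=\frac1n\sum_ix_i^\perp$. Expand the densities at $0$ and at $a$. Up to an error of $C\zeta$ in $[\cdot]_4$, the function $\varphi_a-\varphi_1-\bar k$ equals

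$$
k^\circ(y)=-(x_1^\perp\cdot y)\,\varphi_0(y)-(\bar x^\perp\cdot y)\,(\varphi_a-\varphi_0)(y).
$$

This function has integral zero, and $[k^\circ]_4\le C\sqrt\zeta$. Orthogonal Gaussian coordinates are independent, so

$$
\int(k^\circ)^2/\varphi_0=|x_1^\perp|^2+\chi|\bar x^\perp|^2\le\eta_1+\chi\bar\eta .
$$

By Cauchy–Schwarz, $e^{|x_i-x_1|^2}\int(k^\circ)^2/\varphi_i$ differs from this integral by at most $C\zeta(|x_i|+|x_1|)$. Lemma 3(a) now gives

$$
n\|L-X\|_2^2\le\eta_1+\chi\bar\eta+C\zeta(\sqrt\zeta+n^{-1/2}),\qquad n\|L-X\|_4^2\le C\zeta .
$$

We have $\mathrm{Rem}=\frac12\mathbb E[f''(\xi)(L-X)^2]$ for an intermediate point $\xi$, and $\|f''(\xi)-1\|_2\le C\lambda/\sqrt n$. Adding this to (9),

$$
n\big(\mathbb Ef(L)-\mathbb Ef(\bar W)\big)\le-\tfrac12(\eta_1+\chi\bar\eta)+C\zeta(\sqrt\zeta+\lambda^2/\sqrt n)\le-c\zeta.\qquad∎
$$

We now prove the proposition. We may assume $\mathbb Ef_{\rm c}(L)\ge\mathbb Ef_{\rm c}(\bar W)-n^{-3/2}$, since otherwise the claim already holds. Expanding both sides to second order gives $n\|L-1\|_2^2\ge\chi-C\lambda/\sqrt n$.

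Let $h=\varphi_a-\varphi_1$. Suppose that $k_1,\dots,k_n$ have integral zero, average $h$, and $[k_i]_4\le C$. The sum $\frac1n\sum_i U_i(k_i)$ is a conditional expectation of $\frac1n\sum_i(k_i/\varphi_i)(Y_i)$. Lemma 3(b) therefore implies

$$
\frac1n\sum_i\int k_i^2/\varphi_i\ge\chi-C\lambda/\sqrt n.\tag{10}
$$

We use two choices of the $k_i$.

*First choice: $k_i=h$.* By (2),

$$
\int h^2/\varphi_i=\sum_{m\ge1}\frac1{m!}\big|(a-x_i)^{\otimes m}-(x_1-x_i)^{\otimes m}\big|^2 .
$$

Every point $z$ of the sphere satisfies $(z-x_i)\cdot(a-2x_i)=|z-x_i|^2$. Hence $(z-x_i)^{\otimes m}$ lies on the sphere whose diameter joins $0$ to $(a-2x_i)^{\otimes m}$. That diameter has length $\Delta^m$, so the $m$-th term is at most $\Delta^{2m}/m!$. The first term equals $\Delta^2-\eta_1$. Thus $\int h^2/\varphi_i\le\chi-\eta_1$, and (10) gives

$$
\eta_1\le C\lambda/\sqrt n .
$$

*Second choice: $k_i=h+t(\eta_i-\bar\eta)k$, with $k=\varphi_{2a}-\varphi_a$ and $0<t\le1$.* Replacing $h$ by $h_0=\varphi_a-\varphi_0$ changes the left side of (10) by at most $C\sqrt{\eta_1}$. By (2) and (3),

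$$
\int h_0^2/\varphi_i=\chi-(e^{\eta_i}-1)(e^{\Delta^2-\eta_i}-1)\le\chi-\eta_i(\Delta^2-\eta_i).
$$

Also $\int h_0k/\varphi_i=H(\eta_i)$, where

$$
H(v)=e^{2(\Delta^2-v)}-e^{\Delta^2-v}-e^{-v}+1,\qquad H'\le-\chi/q\ \text{ on }[0,\Delta^2].
$$

Put $S=\frac1n\sum_i(\eta_i-\bar\eta)^2$. The left side of (10) is then at most

$$
\chi-\frac1n\sum_i\eta_i(\Delta^2-\eta_i)-(2t\chi/q-Ct^2)S+C\sqrt{\eta_1}.
$$

Choose $t=c$ small, and note that $\frac1n\sum_i\eta_i(\Delta^2-\eta_i)+S=\bar\eta(\Delta^2-\bar\eta)$. We conclude that

$$
\min(\bar\eta,\ \Delta^2-\bar\eta)\le C\lambda n^{-1/4}.
$$

If $\bar\eta$ attains this minimum, Lemma 4 finishes the proof.

Otherwise, interchange $A$ and $B$. The new origin is $a-x_1$, so the new parameters satisfy $\eta_1'=\eta_1$ and $\eta_i'\le2(\Delta^2-\eta_i)+2\eta_1$ for $i\ge2$. Lemma 4 applies to this pair with the function $\hat f$, and gives

$$
\mathbb Ef_{\rm c}(L)=\mathbb E_{\mu_A}\hat f(1/L)\le\mathbb E\hat f(\bar W).
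$$

Near $1$ we have $f_{\rm c}''=t^{\lambda-2}$ and $\hat f''=t^{-\lambda-1}$. The third and fourth derivatives of $f_{\rm c}-\hat f$ at $1$ are therefore $2\lambda-1$ and $-4(2\lambda-1)$, and the lower ones vanish. Moreover,

$$
\mathbb E(\bar W-1)^3=\frac{\chi^3+3\chi^2}{n^2},\qquad\mathbb E(\bar W-1)^4=\frac{3\chi^2}{n^2}+O(Cn^{-3}).
$$

Hence

$$
\mathbb Ef_{\rm c}(\bar W)-\mathbb E\hat f(\bar W)=\frac{(2\lambda-1)\chi^3}{6n^2}+O(C\lambda^3n^{-5/2})\ge cn^{-2}.
$$

Since $\bar\eta\le\Delta^2$, the proposition follows. ∎

### A.4 Proof of Proposition 3

Put $\tau=n^{-0.4}$ and let $1.9\Lambda\le p\le100\Lambda$. Since $q^\Lambda=n$,

$$
m_{p-1}\le qn^{-0.9}m_p,\qquad m_{p-2}\le q^3n^{-1.8}m_p,\qquad m_\Lambda=n^{-(\Lambda-1)/2}.\tag{11}
$$

We first prove

$$
\mathbb E[L^p;\,L>1+2\tau]\le m_pe^{-\bar\eta}+p\,m_{p-1}+n^{-1.2}m_p+n^{-10}.\tag{12}
$$

For $i\ge2$, let $L^{(i)}$ be the likelihood ratio after user $i$ is removed from both databases. Let $\mathcal E_j$ be the event that $L^{(i)}(y_{-j})>1+\tau$ for some $i\ge2$. Expanding $\mu_A$ as in (4) shows that

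$$
L\le T_j+1+\tau\qquad\text{outside }\mathcal E_j.\tag{13}
$$

Apply Lemma 3(a) to $n-1$ users with exponent $\Lambda/200$. It bounds that norm of $L^{(i)}-1$ under $Q_i$ by $n^{-0.45}$. Therefore $Q_i(L^{(i)}>1+\tau)\le n^{-\Lambda/4000}$.

Data processing gives $\int Q_k^2/Q_i\le q$. By Cauchy–Schwarz and a union bound, $Q_k(\mathcal E_j)\le n^{-\gamma\Lambda}$ for all $k$, where $\gamma=10^{-4}$. By (4), the same bound holds under $\mu_B$.

Let $s=p-1$. By convexity and (2), the inner integral in (7) is at most $m_p(\frac1n\sum_iG_i)^{-s}$. Jensen's inequality and the AM–GM inequality give

$$
\mathbb E_{Q_1}\Big(\frac1n\sum_iG_i\Big)^{-2s}\le\mathbb E\prod_ig_i^{-2s/n}\le q^{s+2s^2/n}\le n^{102}.
$$

So, by Cauchy–Schwarz,

$$
\sum_j\mathbb E[T_j^p;\mathcal E_j]\le m_p\,n^{51-\gamma\Lambda/2}.\tag{14}
$$

Let $T=T_{j^*}$ be the largest of the $T_j$, and put $\Theta=n^{\gamma/1000}$. We cover $\{L>1+2\tau\}$ by three events.

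1. *$L>\Theta\max(1,T)$.* Positions with $r(y_j)\le L/2$ contribute at most $L/2$ to $L$. Each other position contributes less than $L/\Theta$. So $L\le2r_{(k)}$ for $k=\lceil\Theta/2\rceil$, and $k\ge p+11$ for large $n$. Take $t=4000/\gamma$, so that $\Theta^t=n^4$. By (5), the contribution of this event is at most
$$
\Theta^p\,\mathbb E(2r_{(k)}/\Theta)^{tk}\le\Theta^p\big(n^{-3}2^tq^{t^2}\big)^k\le n^{p-k}\le n^{-11}.
$$

2. *$L\le\Theta\max(1,T)$ and $\mathcal E_{j^*}$ occurs.* We have $\Theta^p\le n^{\gamma\Lambda/10}$. By (14), the contribution is at most
$$
\Theta^p\sum_j\mathbb E[1+T_j^p;\mathcal E_j]\le n^{-11}(1+m_p).
$$

3. *$\mathcal E_{j^*}$ does not occur.* By (13), $L\le T+1+\tau$, and so $T>\tau$. Proposition 1 gives $\mathbb P(T>\tau)\le\tau^{-\Lambda}m_\Lambda=n^{1/2-\Lambda/10}$. Since $(p+2)^p\le n^{\Lambda/100}$, the part with $T\le p$ contributes at most $n^{-11}$. For $T>p$, Taylor's theorem gives
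$$
L^p\le T^p+(1+\tau)pT^{p-1}+O(p^2)T^{p-2}.
$$
By Proposition 1, this part contributes at most $m_pe^{-\bar\eta}+(1+\tau)p\,m_{p-1}+O(p^2)m_{p-2}$.

Adding the three contributions and using (11) proves (12).

*Orders $\lambda\le1.9\Lambda$.* Take $p=1.9\Lambda$. Since $1/\lambda\ge2\tau$, we have $f_{\rm t}(t)\le t^p\mathbf 1_{t>1+2\tau}$. Also $m_p=n^{-(p-1)/20}$. So (12) gives $\mathbb Ef_{\rm t}(L)\le2n^{-10}$.

*Orders $1.9\Lambda\le\lambda\le100\Lambda$.* Put $\psi=\lambda(\lambda-1)f_{\rm t}$. Then $0\le\psi(t)\le t^\lambda\mathbf 1_{t>1+2\tau}$, so (12) with $p=\lambda$ bounds $\mathbb E\psi(L)$.

It remains to bound $\mathbb E\psi(\bar W)$ from below. For $t\ge1$ we have $f_{\rm c}(t)=O(t/\lambda)$, and hence $\psi(t)\ge t^\lambda-O(\lambda)t$. Consider the $n$ disjoint events on which exactly one specified $W_j$ exceeds $n$. On the first of them, with $\omega=W_1/n$,

$$
\psi(\bar W)\ge\omega^\lambda+\lambda\omega^{\lambda-1}\frac1n\sum_{k\ge2}W_k-O(\lambda)n\omega .
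$$

Each of $n\mathbb P(\omega>1)$, $n\mathbb E[\omega;\omega>1]$ and $n\mathbb E[\omega^{\lambda-1};\omega\le1]$ is at most $m_\Lambda\le n^{-20}$. Independence and (11) therefore give

$$
\begin{aligned}
\mathbb E\psi(\bar W)&\ge(1-n^{-20})m_\lambda+(1-2/n)\lambda m_{\lambda-1}-n^{-10}\\
&\ge m_\lambda+\lambda m_{\lambda-1}-n^{-1.2}m_\lambda-n^{-10}.
\end{aligned}
$$

Subtracting this from (12) completes the proof. ∎

### A.5 Proof of Proposition 4

A positive square matrix defines a random perfect matching of rows to columns, with probability proportional to the product of the matched entries.

**Lemma 5.** Let $M$ be an $N\times(N+1)$ matrix with entries in $[e^{-\kappa},e^\kappa]$, where $\kappa\le0.01$. Let $P^{(k)}_{ij}$ be the probability that row $i$ is matched to column $j$ when column $k$ is deleted. For $j\notin\{k,l\}$,

$$
e^{-4\kappa}\le NP^{(k)}_{ij}\le e^{4\kappa},\qquad\big|P^{(l)}_{ij}/P^{(k)}_{ij}-1\big|\le24\kappa/N .
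$$

*Proof.* Exchanging the partners of two columns changes the weight of a matching by a factor in $[e^{-4\kappa},e^{4\kappa}]$. This gives the first claim.

For the second, let $\omega_N$ be the supremum of its left side over all such matrices. Then $\omega_1=0$. Let $N\ge2$ and $k\ne l$. Delete column $k$, let $I$ be the row matched to $l$, and put $\theta=M_{Ik}/M_{Il}$. Reassigning this row to column $k$ shows that

$$
P^{(l)}_{ij}/P^{(k)}_{ij}=\mathbb E[\theta\mid i\text{ is matched to }j]\,/\,\mathbb E\theta .
$$

Now delete columns $j$ and $k$ and transpose, obtaining an $(N-1)\times N$ matrix. Conditioning on the partner of $j$ deletes one column of this matrix. Any two of the conditional laws of $I$ thus differ in $\ell_1$ by at most $\omega_{N-1}+2e^{4\kappa}/(N-1)$. Since $e^{-2\kappa}\le\theta\le e^{2\kappa}$,

$$
\omega_N\le3\kappa\big(\omega_{N-1}+3/(N-1)\big).
$$

By induction $\omega_{N-1}\le1/(N-1)$, so $\omega_N\le12\kappa/(N-1)\le24\kappa/N$. ∎

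Suppose that $0<\eta\le c_1(\lambda+\log n)^{-2}$. We exhibit a deformation that increases $J$.

*Step 1: the derivative.* Add one coordinate, and for $0\le\theta\le1$ set

$$
a(\theta)=(\sqrt{1-\theta}\,a,\ \sqrt\theta\,\Delta),\qquad x_i(\theta)=(\sqrt{1-\theta}\,x_i,\ 0).
$$

This preserves (3). The Gram matrix $G$, indexed by $a,1,\dots,n$, has derivatives $\dot G_{aa}=0$, $\dot G_{ai}=-\eta_i$ and $\dot G_{ik}=-x_i\cdot x_k$.

Let $M_{ij}=(\varphi_i/\varphi_0)(y_j)$, with rows indexed in the same way. Let $P_A$ and $P_B$ be the permanents of $M$ without row $1$ and without row $a$, respectively. Then $n!\,J$ is the expectation of $P_A^\lambda P_B^{1-\lambda}$ under $\varphi_0^{\otimes n}$. Define the probability density $\rho=L^\lambda\mu_B/J$, and vectors $F_i\in\mathbb R^n$ by

$$
F_{ij}=M_{ij}\,\frac{\partial\log(P_A/P_B)}{\partial M_{ij}}.
$$

Here $\alpha:=F_a$ is the law of the column matched to row $a$, and $F_1=-\beta$. For $i\ge2$, $F_i$ is the difference between the two laws of the column matched to row $i$.

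Under $\varphi_0^{\otimes n}$, the columns of $(\log M_{ij})$ are independent Gaussian vectors with covariance $G$ and means $-G_{ii}/2$. By Gaussian integration by parts, differentiating an expectation in $\theta$ amounts to applying

$$
\frac12\sum_j\sum_{i,k}\dot G_{ik}\,M_{ij}M_{kj}\,\frac{\partial^2}{\partial M_{ij}\,\partial M_{kj}}
$$

to the integrand. Both permanents are linear in each column. Hence the right derivative at $\theta=0$ is

$$
\dot J=\frac{\lambda(\lambda-1)}2J\,\mathbb E_\rho\Xi,\qquad\Xi=-2\sum_{i=1}^n\eta_i\langle\alpha,F_i\rangle-\Big|\sum_{i=1}^nF_i\otimes x_i\Big|^2.\tag{15}
$$

*Step 2: a pointwise bound.* Put $N=n-1$, $\eta'=\frac1N\sum_{i\ge2}\eta_i$ and $\tilde\alpha=\alpha-u$. Let $\mathcal G$ be the event that $|\log M_{ij}|\le\kappa$ for all $1\le i,j\le n$, where $\kappa\le0.01$ is chosen in Step 4.

Work on $\mathcal G$. The exchange argument of Lemma 5 gives $\beta_j=(1+O(\kappa))/n$. Apply the lemma to rows $2,\dots,n$, and let $\delta=\alpha-\beta$. For $i\ge2$ we have $F_{ij}=\sum_{k\ne j}\delta_kP^{(k)}_{ij}$. Since $\sum_k\delta_k=0$, for any $l\ne j$,

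$$
F_{ij}=-\delta_jP^{(l)}_{ij}+\sum_{k\ne j}\delta_k\big(P^{(k)}_{ij}-P^{(l)}_{ij}\big)=-\frac{\delta_j}N+O\Big(\frac{\kappa|\delta_j|}N+\frac{\kappa\|\delta\|_1}{N^2}\Big).
$$

As $|\alpha|^2=|\tilde\alpha|^2+1/n$, it follows that $|NF_i+\tilde\alpha|=O(\kappa)|\alpha|$.

Put $E=\eta_1/n+|\tilde\alpha|^2\eta'$ and $E'=E+\eta'/n$. The first term of $\Xi$ equals $2E+O(\kappa)E'$. Up to an error of norm $O(\kappa)\sqrt{E'}$,

$$
\sum_{i=1}^nF_i\otimes x_i=-u\otimes x_1-\tilde\alpha\otimes\frac1N\sum_{i\ge2}x_i .
$$

The right side has squared norm at most $E$, because $u\perp\tilde\alpha$. Therefore

$$
\Xi\ge(1-O(\kappa))\big(\eta_1/n+|\tilde\alpha|^2\eta'\big)-O(\kappa)\eta'/n\qquad\text{on }\mathcal G.\tag{16}
$$

Outside $\mathcal G$ we only use $|F_i|\le2$, which gives $|\Xi|\le O(n^2)(\eta_1+\eta')$.

*Step 3: $\alpha$ is not too close to uniform.* We may take $c_1$ small enough that $\eta\le\min(\Delta^2/2,\,1/\lambda)$. Let $\partial_j$ be the derivative in $y_j$ along $a/\Delta$.

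For either permanent $P$, the quantities $\partial_j\log P$ and $\partial_j^2\log P$ are the mean and variance of $z\cdot a/\Delta$, where $z$ is the point matched to column $j$. Consequently

$$
\partial_j\alpha_j=\alpha_j(\Delta-\partial_j\log P_A)\ge\frac\Delta2\alpha_j(1-\alpha_j),
$$

and

$$
\mathbb E_\rho(\partial_j\log\rho)^2=-\mathbb E_\rho\,\partial_j^2\log\rho\le1+\lambda\eta\le2 .
$$

Let $S=\mathbb E_\rho|\tilde\alpha|^2$. Integration by parts and Cauchy–Schwarz give

$$
\frac\Delta2\Big(1-\frac1n-S\Big)\le\sum_j\mathbb E_\rho\,\partial_j\alpha_j=-\sum_j\mathbb E_\rho[\tilde\alpha_j\,\partial_j\log\rho]\le\sqrt{2nS}.
$$

Thus $S\ge\min\big(1/4,\ \Delta^2/(128n)\big)\ge c/n$.

*Step 4: conclusion.* Choose $\kappa=c$ small enough. Steps 2 and 3 give

$$
\mathbb E_\rho\Xi\ge(\eta_1+\eta')\big(c/n-O(n^2)\rho(\mathcal G^c)\big).\tag{17}
$$

Under $\mu_B$, each $\log M_{ij}$ with $i\ge1$ is a mixture of Gaussians with means of size at most $3\eta/2$ and variances at most $\eta$. For $\eta\le\kappa/3$, this gives $\mu_B(\mathcal G^c)\le2n^2e^{-\kappa^2/(8\eta)}$. Data processing gives $\mathbb EL^{2\lambda}\le q^{2\lambda^2}$, and $J\ge1$. By Cauchy–Schwarz,

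$$
\rho(\mathcal G^c)\le2n\exp\Big(\lambda^2\Delta^2-\frac{\kappa^2(\lambda+\log n)^2}{16c_1}\Big).
$$

For a sufficiently small $c_1\ge K^{-O(1)}$, the right side of (17) is positive for all $n\ge2$ and $\lambda>1$. Then $\dot J>0$ by (15), so the configuration is not a maximizer. ∎
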